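# Extrapolated Scaling in Newton's Method for the Monotone Linear Complementarity Problem over a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Starting near the central path, a monotone linear complementarity problem over a cone with a self-concordant barrier can be solved to $t$ bits in a number of Newton steps linear in $t$. By extrapolating in the scaled space, we reduce this to $O(\log t)$ when the gradient of the barrier is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. The constant depends only on the barrier. For gradients definable in $\mathbb R_{\rm an,exp}$, as for the exponential and entropy cones, we obtain $O(\sqrt t\log t)$ steps on each instance. Strict complementarity, uniqueness and nondegeneracy are not assumed. For deterministic methods that see the cone only through evaluations of the barrier, its conjugate and their first two derivatives, the orders $t$, $\log t$ and $\sqrt t$ are optimal for these three classes, the last up to logarithmic factors.

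## 1. Introduction

We study how many Newton steps are needed to solve the following linear complementarity problem (LCP) to high accuracy:

$$\text{Find } (x,y)\in S \text{ with } x\in K,\ y\in K^*,\ x^Ty=0 .$$

Here $K\subset\mathbb R^n$ is a closed convex pointed cone with nonempty interior, and $K^*$ is its dual. The set $S\subset\mathbb R^{2n}$ is an $n$-dimensional affine space whose direction space $L$ is monotone: $\Delta x^T\Delta y\ge0$ on $L$. Examples are $S=\{y=Mx+q\}$ with $M$ positive semi-definite, and the optimality conditions of linear and convex quadratic programs over $K$.

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$ [14], and let $F_*(y):=\sup_x\{-x^Ty-F(x)\}$. Write $\|d\|_x:=(d^TF''(x)d)^{1/2}$, with dual norm $\|\cdot\|_x^*$. Our only assumption on the instance is the usual start near the central path: we are given $(x^0,y^0)\in S$ and $\mu_0>0$ with

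$$x^0\in\operatorname{int}K,\qquad \|y^0/\mu_0+F'(x^0)\|^*_{x^0}\le 1/4. \tag{1.1}$$

To *gain $t$ bits*, for $t\ge2$, is to find $(x,y)\in S\cap\operatorname{int}(K\times K^*)$ with $x^Ty\le2^{-t}\nu\mu_0$. A *step* tests whether a point is in $\operatorname{int}K$ and, if it is, evaluates $F'$ and $F''$ there and solves one Newton system. Arithmetic, including square roots, is exact. It is classical that $O(\sqrt\nu\,t)$ steps suffice [9, 14].

For the orthant, Todd [19] compares two scalings. One turns the Hessian of the barrier into the identity [8], and the other keeps $M$ positive semi-definite [9]. He argues that a scaling should be judged by the behavior of the whole scaled problem. On the central path the two agree up to a scalar, and we pursue his viewpoint by asking how the scaling changes along the path. The iterates may shrink at many unknown rates, but the scaled iterate and the change from one scaling to the next stay bounded. If these bounded quantities cannot oscillate indefinitely, they can be predicted.

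To exclude oscillation we use o-minimality [5]. An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$, called definable, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. We call $F$

- *tame* if $F'$ is definable in some o-minimal structure;
- *of power type* if the structure can be taken polynomially bounded, meaning that each definable function of one variable is $O(s^N)$ at $+\infty$ for some $N$;
- *of exp-log type* if the structure can be taken to be $\mathbb R_{\rm an,exp}$, which is generated by $\exp$ and by analytic functions restricted to compact boxes.

The standard barriers for the orthant and for second-order, semidefinite, hyperbolicity and power cones are of both types. Those for the exponential cone and the classical and quantum entropy cones are of exp-log type, as are the barriers for products of any of these cones.

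Sections 3 and 4 prove the upper bounds in the following table, and section 5 proves the lower bounds.

| Barrier | Steps that suffice | Lower bound for the class |
|---|---|---|
| arbitrary | $O(\sqrt\nu\,t)$ (classical) | $\Omega(t)$ |
| exp-log type | $C'+O(\nu^{1/4}\sqrt t\,\log(\nu t))$ | $\Omega(\sqrt{t/\log t})$ |
| power type | $C\log t$ | $\Omega(\log t)$ |

For every tame barrier we also obtain superlinear convergence and the bound $Ct/\log t$. The constant $C$ depends only on $F$, while $C'$ also depends on the instance. Neither is claimed to be polynomial in $n$, and the algorithms do not need to know them. The lower bounds concern deterministic methods that learn about $K$ only by evaluating $F$, $F_*$ and their first two derivatives.

For the orthant, quadratic convergence is known under strict complementarity [21], and superlinear convergence without it [12, 18]. For linear programming there are also bounds independent of the data [1]. The classical results for semidefinite programming, such as [11], assume strict complementarity. Basu and Mohammad-Nezhad [2] study reparametrizations that make the semidefinite central path analytic without it, and Mohammad-Nezhad, Sampourmahani and Terlaky [13] develop this approach toward superlinear methods. Beyond symmetric cones, Nesterov and Tunçel [15] prove superlinear convergence for barriers with negative curvature, under regularity assumptions on the instance. We know of no published superlinear result that covers the exponential cone without such assumptions.

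Some of our ingredients have precedents. A dependence of order $\log t$ is available for semialgebraic problems from algebraic algorithms that use the defining polynomials [17]. Multiplicative updates over symmetric cones appear in [16], and o-minimality is used in [6] to prove convergence of central paths.

## 2. Newton steps and scaling

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The following facts are standard [14]. For $x\in\operatorname{int}K$,

$$F''(x)x=-F'(x),\qquad\|x\|_x^2=\nu\ge1,\qquad |F'''(x)[d,v,v]|\le2\|d\|_x\|v\|_x^2, \tag{2.1}$$

and $\|y+F'(x)\|_x^*<1$ implies $y\in\operatorname{int}K^*$. If $r:=\|d\|_x<1$, then $x+d\in\operatorname{int}K$ and

$$(1-r)\|v\|_x\le\|v\|_{x+d}\le\frac{\|v\|_x}{1-r},\qquad \|F'(x+d)-F'(x)-F''(x)d\|_x^*\le\frac{r^2}{1-r}. \tag{2.2}$$

The *center* $z(\mu)$ is the point $z\in\operatorname{int}K$ with $(z,-\mu F'(z))\in S$. There is at most one, since $L$ is monotone and $F$ is strictly convex. Monotonicity also gives

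$$(\Delta x,\Delta y)\in L,\quad \Delta y/\mu+F''(x)\Delta x=e\quad\Longrightarrow\quad\|\Delta x\|_x\le\|e\|_x^*. \tag{2.3}$$

As $\dim L=n$, each $x\in\operatorname{int}K$ therefore determines a unique $(x^+,y^+)\in S$ with

$$y^+/\mu+F'(x)+F''(x)(x^+-x)=0. \tag{2.4}$$

This is the Newton step. Note that $x$ itself need not be part of a pair in $S$. Put $\lambda_\mu(x):=\|x^+-x\|_x$. We record the usual estimates in the form we need.

**Lemma 1.** Let $\lambda=\lambda_\mu(x)$.

a) If $\lambda<1$, then $(x^+,y^+)$ is interior, $(x^+)^Ty^+=\mu(\nu-\lambda^2)$, and $\lambda_\mu(x^+)\le\lambda^2/(1-\lambda)^2$.

b) If $\lambda\le1/4$, then $z=z(\mu)$ exists and $\|x-z\|_z\le4\lambda$.

c) If $z=z(\mu)$ exists and $\epsilon:=\|x-z\|_z\le1/4$, then $\lambda\le2\epsilon$.

d) If $z(\mu)$ exists, then $\lambda_{\mu'}(z(\mu))\le|1-\mu/\mu'|\sqrt\nu$.

*Proof.* With $d=x^+-x$ we have $y^+/\mu=F''(x)(x-d)$, which gives the first two claims of (a). For the third, apply (2.3) at $x^+$ to the difference of two consecutive Newton pairs. Then $-e=F'(x^+)-F'(x)-F''(x)d$, and (2.2) applies.

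In (b), each Newton step multiplies the decrement by at most $4/9$, so the decrements sum to at most $1.8\lambda\le0.45$. The local norms at any two iterates thus differ by a factor of at most $1/0.55$. The iterates converge to a point whose distance from $x$, in any of these norms, is at most $3.3\lambda<1$. The limit is interior and is fixed by (2.4), so it is $z(\mu)$.

For (c), let $r=\|z-x\|_x\le\epsilon/(1-\epsilon)$. Apply (2.3) to $(x^+,y^+)-(z,-\mu F'(z))$, for which $e=F'(z)-F'(x)-F''(x)(z-x)$. We get $\lambda\le r+r^2/(1-r)\le\epsilon/(1-2\epsilon)$. For (d), use the same difference with $x=z$ and a step with parameter $\mu'$. Now $e=(1-\mu/\mu')F''(z)z$. ∎

By (1.1) and (2.3), $\lambda_{\mu_0}(x^0)\le1/4$. Parts (b) and (d) then show that $z(\mu)$ exists for all $\mu>0$. For real $s$, put

$$\eta:=\frac1{64\sqrt\nu},\qquad \mu_s:=\mu_0(1+\eta)^{-s},\qquad z_s:=z(\mu_s).$$

The same two parts give $\|z_s-z_{s+1}\|_{z_{s+1}}\le1/16$.

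For $p\ge1$, call $x$ a *$p$-bit approximation* of $z_s$ if $x\in\operatorname{int}K$ and $\lambda_{\mu_s}(x)\le2^{-p-1}$. This can be tested in one step, and a Newton step turns $p$ bits into $2p$. By Lemma 1(b,c), an 8-bit approximation of $z_s$ is a 1-bit approximation of $z_{s+1}$, and three Newton steps restore 8 bits. We call this a *short move*. To gain $t$ bits it suffices to approximate some $z_j$ with

$$j\ge J:=\lceil t/\log_2(1+\eta)\rceil=\Theta(\sqrt\nu\,t).$$

Let $R(x)$ be the upper triangular matrix with positive diagonal such that $R(x)^TR(x)=F''(x)$. The scaling

$$\hat x\to R(x)\hat x,\qquad \hat y\to R(x)^{-T}\hat y/\mu$$

preserves monotonicity and turns $F''(x)$ into the identity. For the orthant, at a center, it is the separate primal and dual scaling discussed in [19]. Define

$$R_s:=R(z_s),\qquad u_s:=R_sz_s,\qquad T_s:=R_sR_{s+1}^{-1}.$$

Then $|u_s|=\sqrt\nu$ and $\|T_s^{\pm1}\|\le16/15<1.1$. For integers $m\ge1$,

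$$R_sz_{s+m}=T_sT_{s+1}\cdots T_{s+m-1}u_{s+m},\qquad \|x-z_{s+m}\|_{z_{s+m}}\le1.1^m|R_s(x-z_{s+m})|. \tag{2.5}$$

Let $m_0$ be the least power of two with $m_0\ge32+\log_2(n\nu)$.

**Lemma 2.** Let $m\ge m_0$.

a) If $\|x-z_s\|_{z_s}\le2^{-m-2}$, then $x$ is an $m$-bit approximation of $z_s$.

b) If $x$ is an $8m$-bit approximation of $z_s$, then $|R_sx-u_s|\le2^{-7m}$, and $R(x)=QR_s$ with $\|Q^{\pm1}-I\|\le2^{-7m}$.

*Proof.* Part (a) is Lemma 1(c). In (b), Lemma 1(b) gives $\epsilon:=|R_sx-u_s|\le2^{1-8m}$. Traverse the segment from $z_s$ to $x$ in unit time, and let $B=\dot RR^{-1}$. By (2.1) and (2.2), $\|B+B^T\|\le2\epsilon/(1-\epsilon)$. Since $B$ is triangular, its Frobenius norm is at most that of $(B+B^T)/\sqrt2$. Hence $\|B\|\le2\sqrt n\,\epsilon$, and

$$\|Q^{\pm1}-I\|\le e^{2\sqrt n\,\epsilon}-1\le4\sqrt n\,\epsilon\le2^{-7m}.\qquad∎$$

## 3. Repeating the last change of scaling

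If $T_s$ and $u_s$ were constant, (2.5) would give $z_{j+m}=(R_{j+1}^{-1}R_j)^mz_j$. Our first algorithm uses this formula as a predictor.

**Algorithm A.** Maintain an index $j$, a *level* $m\ge m_0$ that is a power of two, and $8m$-bit approximations $x,x'$ of $z_j,z_{j+1}$. Reach the initial state $j=m=m_0$ by short moves followed by Newton steps. In each iteration form

$$W:=R(x')^{-1}R(x),$$

and test whether $W^mx$ and $W^{m+1}x$ are $m$-bit approximations of $z_{j+m}$ and $z_{j+m+1}$.

- If they are (a *success*), take four Newton steps from each, and replace $(j,m)$ by $(j+m,2m)$.
- If they are not (a *failure*) and $m>m_0$, halve $m$.
- After a failure with $m=m_0$, advance $j$ by $m_0$ using short moves, and restore the accuracy with $\log_2m_0$ Newton steps for each point.

The power $W^m$ takes $\log_2m$ squarings. An iteration uses $O(1)$ steps, except in the last case, where it uses $O(m_0)$. For the orthant, the predictor continues each component of $x$ as a geometric sequence.

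**Theorem 1.** Assume (1.1).

a) For any barrier, Algorithm A gains $t$ bits in $O(\sqrt\nu\,t)$ steps. At any time, at least half of its iterations have advanced $j$.

b) If $F$ is tame, it needs at most $Ct/\log t$ steps, and the gaps $x^Ty$ produced by the advancing iterations converge to zero Q-superlinearly.

c) If $F$ is of power type, it needs at most $C\log t$ steps.

Here $C$ depends only on $F$.

*Proof.* Each halving of $m$ is matched by an earlier success. The initialization and the advancing iterations use $O(1)$ steps per unit of progress. This proves (a).

For the rest, measure the change in the scaled quantities by

$$d_i:=\|T_{i+1}-T_i\|+|u_{i+1}-u_i|.$$

We claim that

$$\text{the iteration at $(j,m)$ succeeds if } d_i\le8^{-m}\text{ for all } j\le i\le j+m. \tag{3.1}$$

Write $R(x)=QR_j$ and $R(x')=Q'R_{j+1}$. By Lemma 2(b), the matrix $\tilde T:=R_jWR_j^{-1}=T_j(Q')^{-1}Q$ is within $8^{-m}$ of $T_j$. For $k\in\{m,m+1\}$ compare

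$$R_jW^kx=\tilde T^k(R_jx)\quad\text{with}\quad R_jz_{j+k}=T_j\cdots T_{j+k-1}u_{j+k}.$$

Corresponding factors differ by at most $(m+2)8^{-m}\le4^{-m}$. The matrices have norm at most $1.2$ and the vectors have norm at most $2\sqrt\nu$. Replacing one factor at a time and using (2.5), we find

$$\|W^kx-z_{j+k}\|_{z_{j+k}}\le2\sqrt\nu\,(m+2)\,1.32^{m+1}4^{-m}\le2^{-m-2}.$$

The last inequality uses $\sqrt\nu\le2^{(m-32)/2}$. Lemma 2(a) now gives (3.1).

We count iterations until $j\ge J$. Since $m\le j$ throughout, only $O(\log J)$ levels occur, and the successes outnumber the failures by at most $O(\log J)$. So it suffices to count failures.

Two failures at the same level $m$ occur at indices at least $m/2$ apart. This is clear for $m=m_0$, and for $m>m_0$ there is a success at level $m/2$ between them. By (3.1), each failure at level $m$ has an element of

$$I_m:=\{i\ge0:\ d_i>8^{-m}\}$$

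in its window $[j,j+m]$. We use the following lemma, proved below.

**Lemma 3.** There is a constant $V$, depending only on $F$, such that:

a) if $F$ is tame, then $\sum_{i\ge0}d_i\le V$;

b) if $F$ is of power type, then each $I_m$ is covered by at most $V$ intervals of length at most $Vm$.

Suppose $F$ is tame. Then $|I_m|\le8^mV$, and each index lies in at most three windows of failures at level $m$. The number of such failures is therefore at most

$$\min\{3\cdot8^mV,\ 2J/m+1\}.$$

Use the first bound when $8^m\le\sqrt J$ and the second otherwise. Summing over powers of two gives $O(V\sqrt J+J/\log J)$ failures, which is the bound in (b).

If the algorithm runs forever, each level still has finitely many failures. The successes at level $m$ exceed the failures at level $2m$ by at most one, so each level is visited finitely often and $m\to\infty$. By Lemma 1(a), the gap at index $j$ lies between $\frac{15}{16}\nu\mu_j$ and $\nu\mu_j$. Hence the ratio of successive gaps tends to zero.

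If $F$ is of power type, Lemma 3(b) allows at most $V(2V+3)$ failures at each level. This proves (c). ∎

*Proof of Lemma 3.* We use two standard properties of o-minimal structures [5]. Derivatives of definable functions are definable. In a definable family of subsets of $\mathbb R$, or of functions of one variable, the number of components, or of intervals of monotonicity, is uniformly bounded.

Describe $S$ by the coefficients of $n$ linear equations. The coefficient arrays for which $L$ is monotone of dimension $n$ and all centers exist form a definable set. The quantities

$$R(z(\mu))\,R(z(\mu/(1+\eta)))^{-1}\quad\text{and}\quad R(z(\mu))\,z(\mu)$$

are definable jointly in $\mu$ and these coefficients. Their entries are bounded by $1.1$ and $\sqrt\nu$, and each has a uniformly bounded number of intervals of monotonicity in $\mu$. Their total variation on $(0,\infty)$ is thus uniformly bounded. This proves (a), for every choice of $\mu_0>0$.

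Now write $d_i=d(\mu_i)$, with $d$ definable jointly in $\mu$ and the coefficients. For $\tau\ge1$, the set $\{\mu:d(\mu)>1/\tau\}$ has a uniformly bounded number of components. Let $\Lambda(\tau)$ be the supremum of $b/a$ over all instances and all intervals $[a,b]$ in this set, with $\Lambda(\tau)=1$ if there are none.

Part (a) with $\mu_0=b$ gives $\Lambda(\tau)\le(1+\eta)^{V\tau}$. So $\Lambda$ is a finite, nondecreasing, definable function. In a polynomially bounded structure it follows that $\Lambda(8^m)\le8^{Nm}$ for some $N$ and all $m\ge1$. Each component for $\tau=8^m$ therefore contains $O(m)$ of the points $\mu_i$, with a constant depending only on $F$. Enlarging $V$ gives (b). ∎

## 4. Barriers of exp-log type

When $F'$ involves logarithms, we must allow $T_s$ and $u_s$ to approach their limits like $1/s$ or more slowly still. Then (3.1) guarantees only logarithmic advances. Such functions are very smooth, however, and we exploit this by extrapolating to high order.

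For a fixed spacing $m$, the quantity to extrapolate is

$$v(s):=R_sz_{s+m},$$

which is the next center expressed in the current scaled space.

**Algorithm B.** Put $j_l:=l^24^l$. Stage $l$ uses the spacing $m=2^l$ and computes $8m$-bit approximations $x_j$ of $z_j$ for $j=j_l+m,\,j_l+2m,\dots,j_{l+1}$. Stage 0 computes $x_0,\dots,x_4$ by Newton steps and short moves.

For $l\ge1$, the previous stage supplies $4m$-bit approximations at the indices $j_l-im$, $0\le i\le m$, because $j_l-m^2\ge j_{l-1}$. Begin the stage with one Newton step from each of these. To pass from $j$ to $j+m$, form

$$\hat x:=R(x_j)^{-1}\sum_{i=1}^m(-1)^{i-1}\binom mi R(x_{j-im})\,x_{j-(i-1)m}. \tag{4.1}$$

If $\hat x$ is an $m$-bit approximation of $z_{j+m}$, take three Newton steps from it. Otherwise make $m$ short moves from $x_j$, followed by $l$ Newton steps.

With the vectors in the sum stored, (4.1) costs $O(n^2+mn)$ operations.

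**Theorem 2.** Assume (1.1), and let $F$ be of exp-log type. Then Algorithm B gains $t$ bits in at most

$$C'+O(\nu^{1/4}\sqrt t\,\log(\nu t))$$

steps. The constant in $O(\cdot)$ is absolute, and $C'$ depends on the barrier and the instance but not on $t$.

The proof uses the following notion. For $a\ge3$ let

$$\Omega_a:=\{\zeta\in\mathbb C:\ \operatorname{Re}\zeta>a,\ |\operatorname{Im}\zeta|<\operatorname{Re}\zeta/\ln\operatorname{Re}\zeta\}.$$

A function of $s\to+\infty$ is *negligible* if it is $O(e^{-Ns})$ for every $N$. A function $f$ is *approximable* if there is a holomorphic $\hat f$ on some $\Omega_a$ such that $\hat f(\zeta)\to0$ as $\zeta\to\infty$ in $\Omega_a$, and $f-\hat f$ is negligible on the real axis.

**Lemma 4.** Every function of one variable that is definable in $\mathbb R_{\rm an,exp}$ and tends to zero at $+\infty$ is approximable.

*Proof of Theorem 2.* If all its tests succeed, stage $l\ge1$ takes $O(l^22^l)$ steps. The last stage needed has $l2^l\le\sqrt J$, so these counts sum to $O(\sqrt J\log J)$. It remains to show that all tests succeed once $l$ is large. In the rest of this proof, constants may depend on the barrier and the instance.

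The entries of $T_s$ and $u_s$ are bounded and definable in $s$, so they have limits. Apply Lemma 4 after subtracting these limits. We obtain holomorphic $\hat T$ and $\hat u$ on some $\Omega_a$, with $\|\hat T\|\le1.2$ and $|\hat u|\le2\sqrt\nu$, that differ negligibly from $T$ and $u$ on the real axis. Put

$$\hat v(\zeta):=\hat T(\zeta)\cdots\hat T(\zeta+m-1)\,\hat u(\zeta+m),\qquad\text{so that}\quad|\hat v|\le2\sqrt\nu\,1.2^m.$$

Let $j\ge j_l$ and $s\in[j-m^2,j]$. Then $s\ge(l^2-1)m^2$, so (2.5) gives $|v(s)-\hat v(s)|=O(2^{-7m})$.

The disc of radius $8m^2$ about $s$ has real parts at least $(l^2-9)m^2$, where the width of $\Omega_a$ is at least a constant times $lm^2$. For large $l$, therefore, $\hat v$ is holomorphic on this disc. By Cauchy's estimate,

$$\Big|\sum_{i=0}^m(-1)^i\binom mi\hat v(j-im)\Big|\le m^m\max_{[j-m^2,\,j]}|\hat v^{(m)}|\le \frac{m^m\,m!}{(8m^2)^m}\,2\sqrt\nu\,1.2^m=O(0.15^m).$$

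By Lemma 2(b), the $i$th vector in (4.1) is $v(j-im)+O(1.1^m2^{-7m})$. The binomial coefficients sum to at most $2^m$, so the sum in (4.1) is $v(j)+O(0.15^m)$. Lemma 2(b) and (2.5) now give

$$\|\hat x-z_{j+m}\|_{z_{j+m}}=O(0.165^m).$$

For large $l$ this is below $2^{-m-2}$, and the test succeeds by Lemma 2(a). ∎

Lemma 4 is close to the continuation theorems of Wilkie [20] and of Kaiser and Speissegger [7]. We derive the form we need from two older results. Below, "subanalytic" means globally subanalytic, that is, definable using restricted analytic functions alone. The germs at $+\infty$ of functions definable in $\mathbb R_{\rm an,exp}$ form a field $\mathcal H$ closed under differentiation, and each germ is eventually monotone.

**(I)** (van den Dries, Macintyre and Marker [4].) Every germ in $\mathcal H$ is obtained from the identity $s$ by finitely many applications of subanalytic functions, $\exp$ and $\ln$.

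**(II)** (Lion and Rolin [10].) Let $\Psi:\mathbb R^k\times\mathbb R\to\mathbb R$ be subanalytic. Its domain splits into finitely many subanalytic sets, on each of which either $w$ is a subanalytic function of $r$, or

$$\Psi(r,w)=a_0|w-\theta|^{p_0}\,U(a_1|w-\theta|^{p_1},\dots,a_q|w-\theta|^{p_q}).$$

Here $\theta$ and the $a_i$ are subanalytic functions of $r$, and the $p_i$ are rational. The arguments of $U$ stay in a compact set near which $U$ is analytic and nonzero.

*Proof of Lemma 4.* Let $\mathcal K\supseteq\mathbb R$ be a subfield of $\mathcal H$ closed under subanalytic functions. For a positive germ $w$, let $\mathcal K\langle w\rangle$ be the smallest such field containing $\mathcal K$ and $w$. It consists of the germs $\Psi(r,w)$ with $r\in\mathcal K^k$.

Call $w$ *new* if no quotient $w/r$ with $r\in\mathcal K$ has a finite nonzero limit. If $w$ is new, every nonzero element of $\mathcal K\langle w\rangle$ has the form

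$$r_0w^{p_0}\,U(r_1w^{p_1},\dots,r_qw^{p_q}), \tag{4.2}$$

where $r_i\in\mathcal K$, $p_i\in\mathbb Q$, the arguments of $U$ tend to zero, and $U$ is analytic at $0$ with $U(0)=1$.

To see this, note that the curve $(r(s),w(s))$ eventually stays in one set of (II), which is of the second kind because $w\notin\mathcal K$. One of $\theta/w$ and $w/\theta$ tends to zero, so $|w-\theta|$ equals $w(1-\theta/w)$ or $|\theta|(1-w/\theta)$. Absorb the powers of the second factor into $U$. A bounded germ $rw^p$ with $p\ne0$ tends to zero, since $w$ is new. When $p=0$, subtract its limit. Normalizing $U$ gives (4.2).

We will also use the following observation. If $f_1,\dots,f_q$ are approximable and $U$ is analytic at $0$, then $U(f_1,\dots,f_q)-U(0)$ is approximable.

Call a field $\mathcal K$ as above *good* if it contains $s$, is closed under differentiation and under logarithms of positive elements, and all its elements that tend to zero are approximable. By (I), it suffices to find one good field and to show that adjoining an exponential preserves goodness.

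Put $\ell_0=s$ and $\ell_{i+1}=\ln\ell_i$. These germs extend holomorphically, with $\ell_i(\zeta)/\ell_i(\operatorname{Re}\zeta)\to1$ in $\Omega_a$. So a product of rational powers of them is approximable whenever it tends to zero. Adjoin $\ell_0,\ell_1,\dots$ to $\mathbb R$ in turn. By induction and (4.2), each $\ell_i$ is new, and each nonzero element of the resulting field is

$$c\,\ell_0^{p_0}\cdots\ell_i^{p_i}(1+f)$$

with $c$ constant and $f$ approximable. This form shows that the union of these fields is closed under logarithms and has the approximation property. By (4.2) it is also closed under differentiation, so it is good.

Now let $\mathcal K$ be good, $g\in\mathcal K$ and $w=e^g$. If $w$ is not new, then $g-\ln r$ is bounded for some positive $r\in\mathcal K$. Since $\exp$ is subanalytic on compact intervals, $w\in\mathcal K$.

If $w$ is new, each nonzero $rw^p$ equals $\pm e^\gamma$ with $\gamma\in\mathcal K$. By (4.2), $\mathcal K\langle w\rangle$ is closed under logarithms and differentiation. It remains to show that $e^\gamma$ is approximable whenever $\gamma\in\mathcal K$ tends to $-\infty$.

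If $\gamma/s\to-\infty$, then $e^\gamma$ is itself negligible. Otherwise $\gamma=O(s)$, and $\alpha:=s\gamma'/\gamma\in\mathcal K$ has a limit in $[0,1]$. Since $\mathcal K$ is good, there is a bounded holomorphic $\hat\alpha$ on some $\Omega_a$ with $\alpha-\hat\alpha$ negligible. Define

$$\hat\gamma(\zeta):=c\exp\int_{a+1}^\zeta\hat\alpha(\xi)\,\frac{d\xi}{\xi},$$

choosing the constant $c$ so that, on the real axis,

$$\frac{\hat\gamma(s)}{\gamma(s)}=\exp\int_s^\infty(\alpha-\hat\alpha)(\xi)\,\frac{d\xi}\xi .$$

Then $\hat\gamma-\gamma$ is negligible, and so is $e^{\hat\gamma}-e^\gamma$. The integral of $\hat\alpha(\xi)/\xi$ from $\operatorname{Re}\zeta$ to $\zeta$ is $O(1/\ln\operatorname{Re}\zeta)$. Hence $\hat\gamma(\zeta)/\gamma(\operatorname{Re}\zeta)\to1$, and $e^{\hat\gamma}\to0$ in $\Omega_a$. ∎

Both algorithms use $t$ only to stop. Alternating their steps gives a single method that meets all the step bounds of Theorems 1 and 2 without knowing the type of $F$.

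## 5. Lower bounds

We now show that the three orders of growth are forced. A *query* names a point $x$ or a point $y$. The answer says whether the point is interior to $K$, respectively $K^*$. If it is, the answer includes the value, gradient and Hessian of $F$, respectively $F_*$.

A *method* generates an infinite sequence of queries deterministically from the answers, with unlimited computation in between. It is credited with a pair $(x,y)$ once it has queried $x$. For a method that reports one pair after each query, this convention at most doubles the count.

We construct the barrier in response to the queries. The use of interpolation to preserve earlier answers is familiar from lower bounds for root-finding [3].

Take $n=2$, $\nu=4$ and

$$S=\{(x,y):x_2=1,\ y_1=1\},\qquad x^0=y^0=(1,1),\qquad\mu_0=1/2,$$

where subscripts on $x$ and $y$ now denote components. The cone is $K_b=\{x:x_2\ge0,\ x_1\ge bx_2\}$ for a small unknown $b\ge0$. With $\xi:=x_1/x_2-b$, the barrier is

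$$F(x)=-4\ln x_2-2\ln\xi+G(\xi),\qquad\text{where }|(\xi\,d/d\xi)^iG|\le\epsilon_0\ \text{ for }0\le i\le3. \tag{5.1}$$

For a small absolute constant $\epsilon_0$, this is a 4-logarithmically homogeneous self-concordant barrier. Indeed, use the coordinates $x_1-bx_2$ and $x_2$, scaled so that a given point becomes $(1,1)$. The logarithmic terms satisfy the self-concordance inequality with $\sqrt2$ in place of $2$, and $G$ changes the first three derivatives by $O(\epsilon_0)$. The start is exactly central for $b=0$ and $G=0$, so (1.1) holds when $b$ and $\epsilon_0$ are small.

Queries with $x_2\le0$ or $y_1\le0$ are never interior. Give any other query the *position* $\pi=x_1/x_2$ or $\pi=-y_2/y_1$. A primal query is interior exactly when $\pi>b$, and a dual query exactly when $\pi<b$.

The answer to an interior dual query is determined by $F,F',F''$ at the point $x$ with $-F'(x)=y$. At that point, (5.1) gives

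$$b-\pi=\xi\,\frac{2+\xi G'(\xi)}{2-\xi G'(\xi)}\le2\xi .$$

Thus every interior answer is determined by $F,F',F''$ on one ray, which we call its *node*, and the node satisfies $\xi\ge|\pi-b|/2$.

Let $A$ be a large absolute constant. For $k\ge1$, define $\delta_k$ by one of

$$\text{(a) }\ \delta_k=e^{-Ak},\qquad\text{(b) }\ \delta_k=e^{-Ak^2\ln(k+1)},\qquad\text{(c) }\ \delta_k=e^{-A^k}. \tag{5.2}$$

Start with $b_0=0$ and $G=0$. On receiving query $k$, choose $\beta_k\in\{0,2\delta_k\}$ so that $b_k:=b_{k-1}+\beta_k$ is at distance at least $\delta_k$ from its position. Replace the current barrier by a barrier (5.1) for $K_{b_k}$ that agrees with it to second order at all earlier nodes. Then answer using the new barrier.

The later changes in $b$ total at most $\delta_k/4$. So query $k$ stays on the same side of $b$, and its node always has $\xi\ge\delta_k/4$. We must show that the replacements are possible and converge to a barrier of the required type.

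*Case (a): smooth barriers.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $r_i=e^{A/2}\delta_i$ and $\chi_i=\chi((x_1/x_2-b_{i-1})/r_i)$. After $k\le\infty$ queries, use

$$F=-4\ln x_2-2\ln\Big(x_1/x_2-\sum_{i\le k}\beta_i\chi_i\Big),$$

that is,

$$G=-2\ln\Big(1+\sum_{i\le k}\frac{\beta_i(1-\chi_i)}\xi\Big).$$

Since $2r_k<\delta_{k-1}/4$, the function $\chi_k$ vanishes near all earlier nodes, as required.

The $i$th term in the last sum vanishes unless $\xi\ge r_i/2$. This term and its first three derivatives with respect to $\ln\xi$ are $O(\delta_i/\xi)$. Summing the geometric series gives $O(e^{-A/2})$, so (5.1) holds. The sum $\sum\beta_i\chi_i$ is locally finite in the interior of the limiting cone, so the limit is smooth.

*Cases (b) and (c): tame barriers.* Put $v=\xi/(1+\xi)$, and let

$$w=\frac1{1-\ln v}\ \text{ in case (b)},\qquad w=v\ \text{ in case (c)}.$$

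In both cases $0<w<1$. We take $G=h(w)$, where $h$ is holomorphic on $|w|<3$, real on the real axis, and bounded by a small constant $\epsilon_1$. We have $\xi\,dv/d\xi=v(1-v)$, and in case (b) $\xi\,dw/d\xi=w^2(1-v)$. Hence (5.1) holds when $\epsilon_1$ is small. In case (b), $F$ is of exp-log type. In case (c), $F'$ is subanalytic, so $F$ is of power type [5].

For $k=1$ there are no earlier nodes, and we keep $h=0$. For $k\ge2$, write $\beta=\beta_k$, and let bars denote the variables for the new value $b_k$. Then

$$\frac\xi{\bar\xi}=1+\frac{\beta(1-\bar v)}{\bar v},\qquad \frac v{\bar v}=\frac{\xi/\bar\xi}{1+\beta(1-\bar v)}, \tag{5.3}$$

and in case (b), $w=\bar w/(1-\bar w\ln(v/\bar v))$. Earlier answers are preserved if we replace $h$ by $h+p_k$, where $p_k$ is the real Hermite polynomial interpolating

$$E(\bar w):=h(w)-h(\bar w)-2\ln(\xi/\bar\xi)$$

with each earlier node counted three times.

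To bound $p_k$, we choose a closed region $D$ in the $\bar w$-plane, and lower bounds $\gamma_i\le1$ on the distances from the nodes to $\partial D$. Node $i$ has $\bar v\ge\delta_i/5$.

- In case (c), let $D$ be the annulus $\delta_{k-1}/10\le|\bar w|\le2$, and take $\gamma_i=\delta_i/10$.
- In case (b), put $\sigma=1+\ln(5/\delta_{k-1})$, so that the nodes lie in $[1/\sigma,1]$. Let $D$ consist of the points within $\gamma_i:=1/(2\sigma^2)$ of this segment. On $D$, the value of $1/\bar w$ differs by at most 1 from its value at the nearest point of the segment, and $\bar v=e^{1-1/\bar w}$.

In both cases, $|\bar w|\le2$ and $\delta_{k-1}/15\le|\bar v|\le3$ on $D$. By (5.3), $E$ is holomorphic on $D$ and $|E|=O(\delta_k/\delta_{k-1})$ there, with an absolute constant.

A divided difference of $E$ is the integral over $\partial D$ of $E(\zeta)/\prod(\zeta-\bar w_i)$, divided by $2\pi\sqrt{-1}$, where the product runs over the nodes involved. The boundary has bounded length, and $|\bar w-\bar w_i|\le4$ when $|\bar w|\le3$. Newton's form of the interpolating polynomial therefore gives

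$$\sup_{|\bar w|\le3}|p_k|\le O(1)\,\frac{\delta_k}{\delta_{k-1}}\prod_{i<k}\Big(\frac4{\gamma_i}\Big)^3. \tag{5.4}$$

In case (b) we have $\sigma\le Ak^3$, so the logarithm of the right side is at most

$$-Ak\ln(k+1)+O(k\ln(Ak)).$$

In case (c) it is at most

$$-A^k+4\sum_{i=1}^{k-1}A^i+O(k).$$

For large $A$, the bound (5.4) is thus at most $\epsilon_12^{-k}$ for all $k\ge2$. The functions $h$ stay bounded by $\epsilon_1$ and converge uniformly on the disc. The limiting barrier has the required form and is consistent with every answer.

Finally, in each of the three cases, suppose $(x,y)\in S$ is interior for the limiting cone and $x$ is query $k$. Then

$$x^Ty=(x_1-b)+(y_2+b)\ge\delta_k/4 .$$

Gaining $t$ bits therefore requires $\delta_k\le2^{3-t}$. Comparing this with (5.2), we obtain the following result.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every deterministic method in the query model above, there are three instances with $n=2$ and $\nu=4$, satisfying (1.1), such that for every $t\ge2$ gaining $t$ bits takes at least

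a) $ct$ queries on the first, whose barrier is $C^\infty$;

b) $c\sqrt{t/\log t}$ queries on the second, whose barrier is of exp-log type;

c) $c\log t$ queries on the third, whose barrier is of power type.

Part (a) shows that self-concordance alone cannot yield superlinear convergence with a bounded number of evaluations per iteration, whether by path following or by potential reduction. Part (b) shows that the logarithmic bound of Theorem 1(c) cannot extend to all tame barriers. These are statements about classes of barriers. They leave room for a faster method designed for one known cone, such as the exponential cone.
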